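\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\med}{med}

\begin{document}

\title{Private and nearly truthful learning of Nash equilibria in large games with finitely many types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an external observer who learns a Nash equilibrium by querying agents that want to keep their costs private and may lie to steer the outcome. The game has $N$ agents and no coupling constraints. Each agent has at most $2^a$ actions and one of at most $2^b$ known cost functions, and affects any other agent's cost by at most $\gamma$. No aggregative, potential, monotone or convex structure is assumed. We give an active learning scheme with which a trusted observer finds a pure equilibrium with error $\tilde O(\gamma\sqrt{Nb(a+b)}/\eps)$ under $(\eps,\delta)$-joint differential privacy. For $\gamma=O(1/N)$ and a suitable $\eps$, no agent gains more than $\tilde O((b(a+b)/N)^{1/4})$ from any adaptive sequence of lies. We prove that the error is optimal up to logarithmic factors, whenever it is nontrivial, if $C\ln^2N\le b\le a\le N$ and $\delta\le\eps/N$. The scheme needs at most $Nb+1$ rounds of queries, but it is not computationally efficient.
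\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} operator who wishes to anticipate the behavior of selfish users, such as electric vehicle owners facing a tariff, has to ask them how they would react. The users have two reasons to answer incorrectly. Their replies disclose private costs, and a well-chosen lie may lead the operator to an equilibrium they prefer.

Fabiani and Bemporad \cite{FB} proposed to learn equilibria by fitting surrogates of the best-response (BR) mappings and querying the agents at an equilibrium of the surrogates. They observed that the surrogates have to be accurate only at that point. Franci, Fabiani and Bemporad \cite{FFB} let the agents mask their replies with noise, for instance to protect their privacy. They do not quantify this protection, and they assume that the noise is unbiased, on the grounds that the agents have no interest in obstructing the observer. We ask whether both properties can be guaranteed by the design of the scheme, and at what price in accuracy.

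Privacy and incentives are linked in \emph{large games}, where each agent has little influence on any other. Kearns et al.\ \cite{KPRU,KPRRU} introduced joint differential privacy and computed \emph{correlated} equilibria of arbitrary large games under this constraint. The resulting incentive guarantee requires an observer who can verify the agents' reports. A private method for \emph{Nash} equilibria removes that requirement \cite{RR,KPRRU}, but those works left open how to obtain one in general. Such methods are known for congestion games \cite{RR} and for games with a low-dimensional aggregate \cite{CKRW}; the latter result needs no bound on the number of possible cost functions. Private distributed schemes, under other notions of privacy, also rely on structured interactions \cite{Ye,LFO}.

We leave the interaction arbitrary and bound the private information instead: each agent has at most $2^b$ possible cost functions, or \emph{types}, and at most $2^a$ actions. With $N$ agents and influence $\gamma$, our contributions are the following:
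\begin{enumerate}
\item[i)] We design a scheme with which a trusted observer privately learns a pure Nash equilibrium of every such game, with error $\tilde O(\gamma\sqrt{Nb(a+b)}/\eps)$. Answering honestly is nearly optimal for each agent when the others do so (\S\ref{sec:scheme}, \S\ref{sec:analysis});
\item[ii)] We prove a lower bound that matches this error up to logarithmic factors when $C\ln^2N\le b\le a\le N$ and $\delta\le\eps/N$, until the trivial error $\min\{1,\gamma N\}$ is reached. For $\gamma\le1/N$ it also covers coarse correlated equilibria, so in this range privacy costs essentially the same for both solution concepts (\S\ref{sec:limits}).
\end{enumerate}
We also show that independent masks added by the agents cannot replace the trusted observer, and we treat continuous parametric games (\S\ref{sec:practical}).

The scheme combines the pointwise principle of \cite{FB,FFB} with the median mechanism of Roth and Roughgarden \cite{RothR} and the exponential mechanism of McSherry and Talwar \cite{MT}. The median mechanism was already used in \cite{KPRU} to feed no-regret dynamics in games with finitely many types. Here it defines a surrogate game, which we solve exactly. A related use of fixed points of a forecast appears in \cite{KF}. A direct combination of these tools loses a factor $\sqrt{a+b}$, which we remove by a multilevel search.

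The lower bound in \cite{KPRU} is of order $\gamma\sqrt N$ up to logarithms and does not grow with $a$ or $b$. Our proof uses a correlation argument of the fingerprinting kind \cite{BUV,SU,CWZ}. The usual hard instances for private query release consist of averages \cite{BUV,SU,LT}. These cannot give our bound, because averages can be released with an error that grows only as $b^{1/4}$ \cite{HR}. We instead spread a hidden vector over the types by a noisy erasure code.

\subsubsection*{Notation}
The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Hamming distance by $d_H$, and the set of distributions on a finite set $\mc X$ by $\mc P(\mc X)$. We write $\bs x=(x_i,\bs x_{-i})$ for a collective profile. The median of $m$ numbers is the $\lceil m/2\rceil$-th smallest. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(N/(\beta\delta))$, where $\beta$ is the failure probability. Two laws $P,Q$ are \emph{$(\eps,\delta)$-close} if $P(B)\le e^\eps Q(B)+\delta$ and $Q(B)\le e^\eps P(B)+\delta$ for every event $B$.

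\section{Problem formulation}
Each agent $i\in\mc I\eqdef\{1,\dots,N\}$, $N\ge2$, has a private type $\theta_i\in\Theta_i$ and chooses $x_i\in\mc X_i$ to minimize a cost
\[
J_i(x_i,\bs x_{-i};\theta_i)\in[0,1].
\]
The sets $\Theta_i,\mc X_i$ and the functions $J_i$ are public, whereas $\bs\theta\in\Theta\eqdef\prod_i\Theta_i$ is unknown and arbitrary. Costs are extended to independent mixed actions by taking expectations.

\begin{definition}
A profile $\bs x$ is an \emph{$\alpha$-equilibrium} for $\bs\theta$ if $J_i(\bs x;\theta_i)\le J_i(x_i',\bs x_{-i};\theta_i)+\alpha$ for all $i\in\mc I$, $x_i'\in\mc X_i$.\hfill$\square$
\end{definition}

\begin{standing}[\textup{Influence}]\label{ass:large}
For some $\gamma\in(0,1]$ and all $j\ne i$, changing $x_j$ alone changes $J_i(\bs x;\theta_i)$ by at most $\gamma$, for every $\bs x$ and $\theta_i$.\hfill$\square$
\end{standing}

\begin{standing}[\textup{Actions and types}]\label{ass:size}
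For some integers $1\le a,b\le N$ and all $i\in\mc I$, $|\mc X_i|\le2^a$ and $|\Theta_i|\le2^b$.\hfill$\square$
\end{standing}

If all agents best respond to one fixed profile, they obtain a $2\gamma N$-equilibrium without communicating. We therefore call an error of order $\min\{1,\gamma N\}$ \emph{trivial}. The restriction $a,b\le N$ loses nothing, since otherwise $\gamma\sqrt{Nb(a+b)}\ge\gamma N$.

A \emph{scheme} is any randomized protocol between the observer and the agents, at the end of which each agent chooses an action.

\begin{definition}\label{def:scheme}
A scheme is:
\begin{enumerate}
\item[(i)] \emph{$(\alpha,\beta)$-accurate} if, for every $\bs\theta$, when all agents follow it, the outcome is an $\alpha$-equilibrium with probability at least $1-\beta$;
\item[(ii)] \emph{$(\eps,\delta)$-private} if, for every $i$ and all $\bs\theta,\bs\theta'$ differing only in entry $i$, the two laws of $\bs x_{-i}$ are $(\eps,\delta)$-close;
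\item[(iii)] \emph{$\eta$-truthful} if, for every $\bs\theta$, no agent can lower its expected cost by more than $\eta$ by changing its replies and its final action, while the others follow the scheme.\hfill$\square$
\end{enumerate}
\end{definition}

Property (ii) is joint differential privacy \cite{KPRU}. The observer is trusted: it sees the replies, and privacy concerns what it releases. In (iii) the replies may be biased, mutually inconsistent and chosen adaptively. Throughout, $\eps\in(0,1]$ and $\beta,\delta\in(0,1/2]$.

\section{Active learning with strategic agents}\label{sec:scheme}
The procedure is given in Algorithm~\ref{alg}. The observer maintains a public set $\mc V\subseteq\Theta$ of candidate type profiles. A \emph{menu} $s$ assigns a mixed action $s_i(\tau)\in\mc P(\mc X_i)$ to every agent $i$ and type $\tau\in\Theta_i$. We write $s(\bs\vartheta)=(s_i(\vartheta_i))_{i\in\mc I}$ and define the surrogate costs
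\begin{equation}\label{eq:surrogate}
\hat J_i(x_i;\tau\,|\,s)\eqdef\med_{\bs\vartheta\in\mc V}J_i(x_i,s(\bs\vartheta)_{-i};\tau).
\end{equation}
A menu $s$ is a \emph{surrogate equilibrium} if each $s_i(\tau)$ is supported on the minimizers of $\hat J_i(\cdot\,;\tau\,|\,s)$.

\begin{lemma}\label{lem:exist}
Every nonempty $\mc V$ admits a surrogate equilibrium.\hfill$\square$
\end{lemma}
\begin{proof}
The menus form a compact convex set. As an order statistic of finitely many polynomials, \eqref{eq:surrogate} is continuous in $s$. The correspondence sending $s$ to the menus supported on the minimizers of \eqref{eq:surrogate} thus has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point.
\end{proof}

The observer posts a surrogate equilibrium $s$ and asks agent $i$ for $z_i=s_i(\theta_i)$, its BR in the surrogate game. A missing or malformed reply is replaced by a fixed element of $\mc P(\mc X_i)$. The surrogates are compared with the replies through the \emph{tests}
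\begin{equation}\label{eq:tests}
g(\bs z)=\pm\big(J_i(x_i,\bs z_{-i};\tau)-\hat J_i(x_i;\tau\,|\,s)\big),
\end{equation}
one for each sign and each $(i,x_i,\tau)$. There are at most $M\eqdef2^{a+b+1}N$ tests. We include all types $\tau$, so that the family of tests does not depend on $\bs\theta$. By Standing Assumption~\ref{ass:large}, changing one reply changes each test by at most $\gamma$.

A positive test lets the observer discard half of $\mc V$. However, selecting one of $M$ tests privately is expensive, and one bit is too little in return. We therefore search lists of doubly exponentially growing length, in the spirit of region growing \cite{Sey}. They are built so that a test found only in a long list discards almost all of $\mc V$.

Set $H\eqdef Nb$, $R\eqdef\lceil\log_2\log_2M\rceil$, and
\begin{equation}\label{eq:param}
\begin{aligned}
\kappa&\eqdef\ln\big(2(H+1)(R+1)/\beta\big),\\
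W&\eqdef3(2H+2^R)(2^R+\kappa^2),\\
\Delta&\eqdef4\gamma\sqrt{W\ln(1/\delta)}/\eps,\\
\rho_r&\eqdef2(r+1)\Delta,\qquad \eps_r\eqdef2\gamma(2^r+\kappa)/\Delta.
\end{aligned}
\end{equation}
For a test $g$ and $-1\le r\le R$, let
\[
\mc U_r(g)\eqdef\{\bs\vartheta\in\mc V\mid g(s(\bs\vartheta))>\rho_r\}.
\]
The list $\mc L_{-1}$ is empty, and $\mc L_R$ contains all tests. For $0\le r<R$, the list $\mc L_r$ is built greedily. Starting from the empty list, we add a test $g$ as long as one exists with
\begin{equation}\label{eq:greedy}
\Big|\,\mc U_r(g)\setminus\textstyle\bigcup_{g'\in\mc L_r}\mc U_r(g')\Big|>2^{-2^r}|\mc V|.
\end{equation}
Hence $|\mc L_r|\le2^{2^r}$ for all $0\le r\le R$. The menu and the lists are chosen by fixed rules, so they depend on $\mc V$ only.

\begin{algorithm}[!t]
\caption{Active learning with median surrogates}\label{alg}
\textbf{Initialization:} $\mc V=\Theta$\\
\smallskip
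\textbf{Iteration:}\\
$\bullet$ The observer posts a surrogate equilibrium $s$ for $\mc V$ and builds the lists $\mc L_r$.\\
\smallskip
$\bullet$ Each agent sends $z_i=s_i(\theta_i)$ to the observer only.\\
\smallskip
$\bullet$ For $r=0,\dots,R$, until a test is drawn, the observer draws and publishes an element of $\mc L_r\cup\{\mathsf{pass}\}$ with probability proportional to $\exp(\eps_r\cdot\mathrm{score}/(2\gamma))$. A test $g$ has score $g(\bs z)$, and $\mathsf{pass}$ has score $\rho_r-\Delta$.\\
\smallskip
$\bullet$ If a test $g$ was drawn at level $r$, the observer sets
\[
\mc V\leftarrow\mc U_{r-1}(g)\setminus\textstyle\bigcup_{g'\in\mc L_{r-1}}\mc U_{r-1}(g').
\]
$\bullet$ If no test was drawn, or $\mc V=\emptyset$, the scheme stops.\\
\smallskip
\textbf{Outcome:} Each agent independently draws $x_i\sim s_i(\theta_i)$ from the last menu.
\end{algorithm}

\section{Convergence, privacy and incentive analysis}\label{sec:analysis}
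We call the sequence of published draws the \emph{transcript}. It determines all sets $\mc V$, menus and lists. We first bound the length of the procedure, without assuming that anyone is honest.

\begin{lemma}\label{lem:budget}
Whatever the replies and the draws, Algorithm~\ref{alg} stops within $H+1$ iterations, and the sum of $\eps_r^2$ over all its draws is at most $\eps^2/(4\ln(1/\delta))$.\hfill$\square$
\end{lemma}
\begin{proof}
Since $\rho_{-1}=0$ and \eqref{eq:surrogate} is a median, an update at level $0$ retains at most half of $\mc V$. An update at level $r\ge1$ retains at most a fraction $2^{-2^{r-1}}$, since no test satisfies \eqref{eq:greedy} for the completed list $\mc L_{r-1}$. Initially $|\mc V|\le2^H$, and every iteration except the last leaves $\mc V$ nonempty. There are thus at most $H$ such iterations, and their final levels $r$ satisfy $\sum2^r\le2H$.

For an iteration with final level $r$, using $r+1\le2^r$,
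\[
\sum_{l=0}^r(2^l+\kappa)^2\le\tfrac83\,4^r+2(r+1)\kappa^2\le3\cdot2^r(2^R+\kappa^2).
\]
The sum over all iterations, including the last, is at most $W$. Finally, $4\gamma^2W/\Delta^2=\eps^2/(4\ln(1/\delta))$.
\end{proof}

The next result shows that a single agent has little effect on the transcript. Its proof is the standard argument for composition with adaptively chosen privacy parameters \cite{WRRW}.

\begin{proposition}\label{prop:private}
Fix $i$ and $\bs\theta_{-i}$, and let all agents other than $i$ be honest. The laws of the transcript under any two reply strategies of agent $i$ are $(\eps,\delta)$-close.\hfill$\square$
\end{proposition}
\begin{proof}
Closeness is preserved under mixtures, so we may take both strategies to be deterministic functions of the past transcript. Let $P,Q$ be the two laws. Given a common past, the next draw has the same level $r$ and the same options under both, and the scores differ by at most $\gamma$. Its log-likelihood ratio $\ell$ therefore lies in $[-\eps_r,\eps_r]$.

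Let $\mu$ be the conditional mean of $\ell$ under $P$. Hoeffding's lemma gives, conditionally on the past,
\[
\E_P[e^{\lambda\ell}]\le\exp(\lambda\mu+\lambda^2\eps_r^2/2),\qquad\lambda\in\R.
\]
For $\lambda=-1$ the left side equals $1$, so $\mu\le\eps_r^2/2$. For $\lambda\ge1$ the right side is then at most $\exp(\lambda^2\eps_r^2)$. Thus $\exp(\lambda\sum\ell-\lambda^2\sum\eps_r^2)$ is a supermartingale along the draws. With $\lambda=2\ln(1/\delta)/\eps\ge1$, Lemma~\ref{lem:budget} and Markov's inequality yield
\[
P\Big(\sum\ell>\eps\Big)\le\exp\Big(\frac{\lambda^2\eps^2}{4\ln(1/\delta)}-\lambda\eps\Big)=\delta.
\]
Hence $P(B)\le e^\eps Q(B)+\delta$ for every $B$. The reverse inequality follows by symmetry.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:upper}
Algorithm~\ref{alg} uses at most $Nb+1$ rounds of queries. It is $(\eps,\delta)$-private, $(\alpha,\beta)$-accurate and $(\alpha+\beta+\eps+\delta)$-truthful, where
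\begin{align*}
\alpha&=2\rho_R+\gamma\sqrt{2N\ln(2^{a+2}N/\beta)}\\
&=O\Big(\frac{\gamma\ln N}{\eps}\sqrt{Nb\big(a+b+\ln^2\tfrac N\beta\big)\ln\tfrac1\delta}\Big).
\end{align*}
\hfill$\square$
\end{theorem}
\begin{proof}
The number of rounds is given by Lemma~\ref{lem:budget}. The order of $\alpha$ follows from \eqref{eq:param}, since $2^R\le2\log_2M\le6N$ and $\kappa=O(\ln(N/\beta))$.

\emph{Privacy.} The profile $\bs x_{-i}$ is a function of the transcript, of $\bs\theta_{-i}$ and of independent coins. Proposition~\ref{prop:private} therefore gives the claim, even if the transcript is revealed together with $\bs x_{-i}$. This is the billboard argument of \cite{Hsu}.

\emph{Accuracy.} A draw at level $r$ returns an option whose score is at least $\Delta$ below the best one with probability at most
\[
2^{2^r}\exp(-\eps_r\Delta/(2\gamma))\le e^{-\kappa}.
\]
There are at most $(H+1)(R+1)$ draws, so with probability at least $1-\beta/2$ this never happens. On that event:
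\begin{itemize}
\item if $\mathsf{pass}$ is drawn at level $r$, then $g(\bs z)<\rho_r$ for all $g\in\mc L_r$;
\item if $g$ is drawn at level $r$, then $g(\bs z)>\rho_r-2\Delta=\rho_{r-1}$.
\end{itemize}
Level $r\ge1$ is reached only after a pass at level $r-1$, and $\bs z=s(\bs\theta)$. Every update therefore keeps $\bs\theta$ in $\mc V$, and the scheme ends with a pass at level $R$. As $\mc L_R$ contains all tests, for all $i$ and $x_i'\in\mc X_i$ we obtain
\begin{equation}\label{eq:pointwise}
\big|J_i(x_i',\bs z_{-i};\theta_i)-\hat J_i(x_i';\theta_i\,|\,s)\big|\le\rho_R.
\end{equation}

We pass to pure actions as in \cite{AS}. By McDiarmid's inequality, $J_i(x_i',\bs x_{-i};\theta_i)$ differs from $J_i(x_i',\bs z_{-i};\theta_i)$ by more than $\nu$ with probability at most $2\exp(-2\nu^2/(N\gamma^2))$. For $\nu=\gamma\sqrt{(N/2)\ln(2^{a+2}N/\beta)}$, the union of these events over $(i,x_i')$ has probability at most $\beta/2$. Outside it, every realized cost is within $\rho_R+\nu$ of its surrogate. The sampled action minimizes the surrogate, so its regret is at most $2(\rho_R+\nu)=\alpha$.

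\emph{Truthfulness.} We adapt the argument of \cite{RR,KPRRU}. For a transcript $\pi$, let $\phi(\pi)\in[0,1]$ be the expectation of $\min_{x_i'}J_i(x_i',\bs x_{-i};\theta_i)$ over the final draws of the other agents. Let $P$ be the law of $\pi$ when agent $i$ is honest, and $Q$ its law under a deviation. By accuracy, honesty costs at most $\E_P[\phi]+\alpha+\beta$. By Proposition~\ref{prop:private}, the deviation costs at least
\[
\E_Q[\phi]\ge e^{-\eps}(\E_P[\phi]-\delta)\ge\E_P[\phi]-\eps-\delta.\qedhere
\]
\end{proof}

The set $\mc V$ need not shrink to $\{\bs\theta\}$. The scheme stops once the surrogates are accurate at their own equilibrium, in the sense of \eqref{eq:pointwise}. Taking $\beta=\delta=1/N$ and $\eps=\min\{1,(b(a+b)/N)^{1/4}\}$ gives the following.

\begin{corollary}\label{cor:truth}
If $\gamma=O(1/N)$, there is a scheme that is $(\eta,1/N)$-accurate and $\eta$-truthful with $\eta=\tilde O\big((b(a+b)/N)^{1/4}\big)$.\hfill$\square$
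\end{corollary}

For these games, the absence of an interest in misleading the observer, which is assumed in \cite{FFB}, thus holds by design up to $\eta$.

\section{Fundamental limits}\label{sec:limits}
\subsection{A matching lower bound}
The next result applies to every scheme, including those in which the observer is told $\bs\theta$.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $C\ln^2N\le b\le a\le N$, $\gamma\in(0,1]$ and $\delta\le\eps/N$. There is a game satisfying Standing Assumptions~\ref{ass:large} and~\ref{ass:size} for which every $(\eps,\delta)$-private, $(\alpha,1/4)$-accurate scheme has
\[
\alpha\ge c\min\Big\{1,\ \gamma N,\ \frac{\gamma\sqrt{Nab}}{\eps\ln N}\Big\}.
\]
\hfill$\square$
\end{theorem}

In the hard game, $n$ \emph{holders} each know $p$ noisy linear measurements of a hidden vector. Each of $m$ \emph{guessers} tries to match the signs of one block of that vector. The measurements are redundant, so the guessers' costs can be made insensitive to any small group of holders. Set
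\begin{gather*}
n\eqdef\lfloor N/2\rfloor,\quad p\eqdef\Big\lfloor\frac b{4\log_2N}\Big\rfloor,\quad m\eqdef\Big\lfloor\frac{np}{100a}\Big\rfloor,\\
d\eqdef ma,\qquad\sigma\eqdef600\,\eps/\sqrt p,\\
D\eqdef\Big\lfloor\min\Big\{\frac1\gamma,\ \frac n{100},\ \frac1{2000\sigma}\sqrt{\frac{na}{\ln N}}\Big\}\Big\rfloor.
\end{gather*}
A large $C$ makes both $N$ and $p/\ln N$ as large as we wish, and $o(1)$ below refers to $C\to\infty$. In particular, we may assume $p\ge6\ln N$, $\sigma\le10^{-3}$, $D\ge1$, $1\le m\le n$ and $np/200\le d\le np/100$.

Split $\R^d$ into $m$ blocks of length $a$. Let $\mc Y$ be the set of vectors with entries $\pm1$ on one block and $0$ elsewhere, so that $|\mc Y|=m2^a\le e^a$. Split $\R^{np}$ into $n$ blocks of length $p$, one per holder. For a set $S$ of holders, $\Pi_S$ is the orthogonal projection onto their blocks.

\begin{lemma}\label{lem:code}
Let $\omega\eqdef(2\sqrt{Dp}+\sqrt a)/(0.8\sqrt{np})$, so $\omega\le1/2$. There is $A\in\R^{np\times d}$ with $A^\top A=I$ such that, for every $y\in\mc Y$ and every $S$ with $|S|=D$, some $v_{y,S}\in\R^{np}$ satisfies
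\[
\Pi_Sv_{y,S}=0,\quad A^\top v_{y,S}=y,\quad\|v_{y,S}-Ay\|\le2\omega\sqrt a.
\]
\hfill$\square$
\end{lemma}
\begin{proof}
We use the following fact \cite[Th.~II.13]{DS}. For a $k\times l$ standard Gaussian matrix, the largest singular value exceeds $\sqrt k+\sqrt l+t$ with probability at most $e^{-t^2/2}$. If $k\ge l$, the smallest is below $\sqrt k-\sqrt l-t$ with at most the same probability.

Draw $A$ uniformly among the matrices with orthonormal columns. Any fixed $l\le d$ of its columns have the law of $G(G^\top G)^{-1/2}$, with $G$ an $np\times l$ standard Gaussian matrix. Take $t=\sqrt{Dp}\le0.1\sqrt{np}$. The restriction of these columns to the rows of $S$ then has norm at most $(2\sqrt{Dp}+\sqrt l)/(0.8\sqrt{np})$, except with probability $2e^{-Dp/2}\le2N^{-3D}$.

Apply this to every $S$, both for each block of columns and for all $d$ columns. Since $2(m+1)n^DN^{-3D}<1$, some $A$ satisfies
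\[
\|\Pi_SA\|\le\tfrac12,\qquad\|\Pi_SAy\|\le\omega\sqrt a
\]
for all $S$ and $y\in\mc Y$. Put $B=A^\top\Pi_SA$, so that $\|B\|\le1/4$, and define $v_{y,S}=(I-\Pi_S)A(I-B)^{-1}y$. The two identities are immediate. Moreover,
\[
v_{y,S}-Ay=-\Pi_SAy+(I-\Pi_S)A(I-B)^{-1}By
\]
has norm at most $(1+\frac43\cdot\frac12)\|\Pi_SAy\|\le2\omega\sqrt a$.
\end{proof}

Fix such an $A$, with row blocks $A_1,\dots,A_n$. Let $u\sim\mc N(0,I_d)$ and $\xi\sim\mc N(0,I_{np})$ be independent, and put
\[
w\eqdef Au+\sigma\xi.
\]
The type of holder $i$ is the block $w_i$, with each entry clipped to $[-N,N]$ and rounded to the nearest multiple of $N^{-2}$. There are at most $N^{4p}\le2^b$ such types. We denote the holders' type profile by $\bs\theta(u,\xi)$.

Call $(u,\xi)$ \emph{regular} if $\|w\|_\infty\le N$ and, for all $y\in\mc Y$ and $|S|=D$,
\begin{equation}\label{eq:regular}
|\ip yu|\le2a,\qquad\sigma|\ip{v_{y,S}}\xi|\le a/100.
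\end{equation}

\begin{lemma}\label{lem:decode}
The pair $(u,\xi)$ is regular with probability $1-o(1)$. For every $y\in\mc Y$ there is a function $h_y$ on all type profiles of the holders, with values in $[-2,2]$ and $(4/D)$-Lipschitz for $d_H$, such that every regular pair satisfies
\begin{equation}\label{eq:decode}
-\tfrac1{20}\le h_y(\bs\theta(u,\xi))+\ip yu/a\le0.
\end{equation}
\hfill$\square$
\end{lemma}
\begin{proof}
The entries of $w$ have variance at most $2$. There are at most $e^a$ vectors $y$ and $e^{a+D\ln N}$ pairs $(y,S)$. Gaussian tail bounds and a union bound show that, with probability $1-o(1)$, we have $\|w\|_\infty\le N$ and, for all $y,S$,
\begin{gather*}
|\ip yu|\le2a,\qquad|\ip{Ay}\xi|\le2a,\\
|\ip{v_{y,S}-Ay}\xi|\le4\omega\sqrt{a(a+D\ln N)}.
\end{gather*}
On this event,
\begin{align*}
\frac{\sigma|\ip{v_{y,S}}\xi|}a&\le\sigma\Big(2+4\omega+4\omega\sqrt{\tfrac{D\ln N}a}\Big)\\
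&\le\sigma\Big(4+5\sqrt{\tfrac{D\ln N}{np}}+10D\sqrt{\tfrac{\ln N}{na}}\Big)\\
&\le5\sigma+\tfrac1{200}\le\tfrac1{100},
\end{align*}
which proves the first claim.

Now take two regular pairs whose type profiles are at distance at most $D$. They agree outside some $S$ with $|S|=D$. Since no entry is clipped,
\[
\|(I-\Pi_S)(w-w')\|\le\sqrt{np}\,N^{-2}\le1/N.
\]
For $v=v_{y,S}$, Lemma~\ref{lem:code} gives $\|v\|\le2\sqrt a$ and
\begin{equation}\label{eq:stable}
\begin{aligned}
|\ip y{u-u'}|&=|\ip v{w-w'}-\sigma\ip v{\xi-\xi'}|\\
&\le2\sqrt a/N+a/50\le a/20.
\end{aligned}
\end{equation}
Following McShane's extension formula, let $h_y(\bs t)$ be the minimum of $2$ and
\[
\inf_{(u',\xi')\text{ regular}}\Big\{-\frac{\ip y{u'}}a+\frac4D\,d_H(\bs t,\bs\theta(u',\xi'))\Big\}.
\]
This function is $(4/D)$-Lipschitz, and it is at least $-2$ by \eqref{eq:regular}. Let $\bs t=\bs\theta(u,\xi)$ with $(u,\xi)$ regular. The choice $(u',\xi')=(u,\xi)$ gives the upper bound in \eqref{eq:decode}. For the lower bound, pairs at distance at most $D$ are controlled by \eqref{eq:stable}, and all other pairs contribute at least $2\ge-\ip yu/a$.
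\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
A holder's actions are its possible types, which is allowed because $b\le a$. It pays $0$ for playing its own type and $1$ otherwise. Guesser $j$ has a single type and chooses $y^j\in\mc Y$ supported on block $j$. If the holders play $\bs t$, it pays
\[
\tfrac14\gamma D\,\big(h_{y^j}(\bs t)+2\big)\in[0,1].
\]
Any remaining agent has one action and zero cost. Both standing assumptions hold. Suppose that a private scheme is $(\alpha,1/4)$-accurate with $\alpha\le\gamma D/40$. Run it on $\bs\theta(u,\xi)$, and let $\bar y\eqdef\sum_jy^j\in\{\pm1\}^d$.

\emph{Accuracy forces correlation.} As $\alpha<1$, every holder plays its type at an $\alpha$-equilibrium. Each $y^j$ then minimizes $h_y(\bs\theta(u,\xi))$ over its block to within $1/10$. If $(u,\xi)$ is also regular, summing \eqref{eq:decode} over the blocks gives $\ip{\bar y}u\ge\|u\|_1-0.15d$. In all cases $\ip{\bar y}u\ge-\|u\|_1$.

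Given $(u,\xi)$, the scheme fails with probability at most $1/4$. Since $\E\|u\|_1^2\le d^2$, irregular pairs contribute $o(1)d$ by the Cauchy--Schwarz inequality. Using $\E\|u\|_1=d\sqrt{2/\pi}$, we get
\begin{equation}\label{eq:big}
\E\ip{\bar y}u\ge\big(\tfrac12\sqrt{2/\pi}-0.15-o(1)\big)d>d/5.
\end{equation}

\emph{Privacy forbids it.} The centered vectors $u-A^\top\xi/\sigma$ and $w$ are jointly Gaussian and uncorrelated, hence independent. The output $\bar y$ depends only on $w$ and independent coins, so
\begin{equation}\label{eq:score}
\E\ip{\bar y}u=\frac1\sigma\sum_{i=1}^n\E\ip{A_i\bar y}{\xi_i}.
\end{equation}
If $P,Q$ are $(\eps,\delta)$-close and $\phi$ is bounded, treating the positive and negative parts of $\phi$ separately gives
\begin{equation}\label{eq:dp}
\E_P[\phi]\le\E_Q[\phi]+2\eps\,\E_Q|\phi|+2\delta\sup|\phi|.
\end{equation}
Let $\bar y^{(i)}$ be the output when $\xi_i$ is replaced by an independent copy $\xi_i'$. This changes only the type of holder $i$. Given $(u,\xi,\xi_i')$, the laws of $\bar y$ and $\bar y^{(i)}$ are therefore $(\eps,\delta)$-close. Apply \eqref{eq:dp} to $\phi(y)=\ip{A_iy}{\xi_i}$, which is bounded on $\{\pm1\}^d$ by $\sqrt d\,\|\xi_i\|$, and take expectations. The vector $\bar y^{(i)}$ is independent of $\xi_i$ and has the law of $\bar y$, so
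\[
\E\ip{A_i\bar y}{\xi_i}\le2\eps\,\E\|A_i\bar y\|+2\delta\sqrt{dp}.
\]
We have $\sum_i\|A_i\bar y\|\le\sqrt n\,\|A\bar y\|=\sqrt{nd}$ and $\delta\sqrt{np}\le\eps$. With $np\le200d$, identity \eqref{eq:score} gives
\[
\E\ip{\bar y}u\le\frac{4\eps\sqrt{nd}}\sigma=\frac{\sqrt{npd}}{150}<\frac d{10},
\]
contradicting \eqref{eq:big}. Thus $\alpha>\gamma D/40$. The claim follows from the definition of $D$ and $p\ge b/(8\log_2N)$.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower}, together with the trivial scheme, determine the price of privacy.

\begin{corollary}\label{cor:tight}
Let $C\ln^2N\le b\le a\le N$, $\eps\in[1/N,1]$ and $\delta=N^{-2}$. In the worst case over games, the optimal error of $(\eps,\delta)$-private, $(\alpha,1/4)$-accurate schemes is
\[
\alpha=\tilde\Theta\big(\min\{1,\ \gamma N,\ \gamma\sqrt{Nab}/\eps\}\big).
\]
\hfill$\square$
\end{corollary}

For $\gamma=1/N$, $a=b$ and fixed $\eps$, the threshold for vanishing error is therefore $\sqrt N$ bits of private information per agent, up to logarithmic factors.

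\begin{remark}
For $\gamma\le1/N$, Theorem~\ref{th:lower} also holds, with $c$ halved, if the law of the outcome is only required to be a coarse correlated $\alpha$-equilibrium for every $\bs\theta$. This means that no agent gains more than $\alpha$ in expectation by switching to a fixed action. Each holder then misses its type with probability at most $\alpha$, which changes a guesser's expected costs by at most $\gamma n\alpha\le\alpha/2$. Each guesser thus has expected regret at most $2\alpha$ against the true types. If $2\alpha\le\gamma D/40$, we obtain \eqref{eq:big} again, and the rest of the proof is unchanged.\hfill$\square$
\end{remark}

\subsection{Masks added by the agents}
In \cite{FFB} each agent adds its own noise, and the observer need not be trusted. We call a scheme \emph{locally $(\eps,\delta)$-private} if two conditions hold. First, it consists of finitely many messages, and each message and final action depends only on earlier messages and on its author's type and independent coins. Second, changing one type leaves the laws of the full message history $(\eps,\delta)$-close.

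In general large games such schemes achieve only the trivial error. This is a game-theoretic form of a phenomenon found by McGregor et al.\ \cite{MMPRTV} for two-party privacy, and we include a direct proof.

\begin{proposition}
Let $N$ be sufficiently large and $\delta\le1/(100N)$. There is a game with $a=b=1$ for which every locally $(\eps,\delta)$-private, $(\alpha,1/4)$-accurate scheme has $\alpha\ge\frac12\min\{1,\gamma(N-1)/50\}$.\hfill$\square$
\end{proposition}
\begin{proof}
Let $n=N-1$ and $k=\lfloor n/5\rfloor$, and write $|\cdot|$ for the Hamming weight. For a uniform $G\in\mathbb F_2^{k\times n}$, the sum $\sum_{v\ne0}(5/7)^{|G^\top v|}$ has mean at most $\nu\eqdef2^k(6/7)^n$, which tends to $0$. Fix $G$ for which the sum is at most $\nu<1$. It has full rank, so $\mc C\eqdef\ker G$ has density $2^{-k}$. A Hamming ball of radius $n/50$ has at most $2^{0.15n}$ points. A uniform vector is therefore farther than $n/50$ from $\mc C$ with probability $1-o(1)$.

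The first $n$ agents are holders with types in $\mathbb F_2$. Let $D=\min\{n/50,1/\gamma\}$. Agent $N$ has a single type, and pays $\gamma\min\{d_H(\bs x_{-N},\mc C),D\}$ for action $0$ and $\gamma D/2$ for action $1$. Suppose $\alpha<\gamma D/2$. Then agent $N$ plays $0$ with probability at least $3/4$ if the types are uniform on $\mc C$, and at most $1/4+o(1)$ if they are uniform on $\mathbb F_2^n$.

The density of a history $\pi$ factors as $f_0(\pi)\prod_{i\le n}f_i(\pi,\theta_i)$, and given $\pi$ the action of agent $N$ is independent of the types. Consider the event $f_i(\pi,\tau)>6f_i(\pi,1-\tau)$. By privacy, its probability $P$ under $\theta_i=\tau$ satisfies $P\le eP/6+\delta$, so $P\le2\delta$. Its probability under $\theta_i=1-\tau$ is no larger. The union of these $2n$ events thus has probability at most $0.04$ under any types.

Outside that union the density equals
\[
\bar f(\pi)\prod_{i\le n}\big(1+c_i(\pi)(-1)^{\theta_i}\big),\qquad|c_i(\pi)|\le5/7,
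\]
where $\bar f$ is the density under uniform types. Expand the product and average over $\mc C$. Only the monomials indexed by the row space of $G$ survive, so the average is at least $(1-\nu)\bar f(\pi)$. The two laws of the history are then within $0.04+\nu$ in total variation, which contradicts the behavior of agent $N$.
\end{proof}

\section{Practical considerations}\label{sec:practical}
Theorem~\ref{th:upper} extends to continuous parametric games. Let $\mc X_i\subseteq[-1,1]^q$ and $\Theta_i\subseteq[-1,1]^p$. Let $J_i$ satisfy Standing Assumption~\ref{ass:large} and be $L$-Lipschitz in $(x_i,\theta_i)$ for the maximum norm. Replace both sets by $(\gamma/L)$-nets contained in them, and let each agent act as its nearest net type. Then $a=O(q\ln(2+L/\gamma))$ and $b=O(p\ln(2+L/\gamma))$.

This discretization leaves privacy unchanged. The equilibrium error and the gain from a deviation increase by at most $3\gamma$: $2\gamma$ for the type and $\gamma$ for the action. If $L/\gamma$ is polynomial in $N$, the error is
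\[
\tilde O\big(\gamma\sqrt{Np(p+q)}/\eps\big).
\]

As an example, take the vehicles of \cite{FFB}, with horizon $T$, the charging requirement expressed as a Lipschitz penalty, and no shared grid constraint. Then $p,q=O(T)$. The tariff may be any public function of the whole charging profile, provided that the normalized costs have influence $O(1/N)$ and a polynomial Lipschitz constant. It need not depend on a low-dimensional aggregate, as required in \cite{CKRW}. The error is $\tilde O(T/(\eps\sqrt N))$, and Corollary~\ref{cor:truth} bounds the gain from lying by $\tilde O(T^{1/2}N^{-1/4})$.

These guarantees concern information, not computation. Algorithm~\ref{alg} handles sets of up to $2^{Nb}$ profiles and solves a fixed-point problem at each iteration. We have not optimized the constants.

\section{Conclusion}
A trusted observer can learn an approximate Nash equilibrium privately in every large game whose action and type sets are not too large, and can make honest replies nearly optimal. When $C\ln^2N\le b\le a\le N$ and $\delta$ is small, the optimal nontrivial error is $\gamma\sqrt{Nab}/\eps$ up to logarithmic factors. We have not determined the optimal dependence on $b$ when $b\gg a$, nor the optimal rate for truthfulness alone. Coupling constraints are also outside our results.

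\end{document}
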